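# Accelerated Learning in Smooth Games with Arbitrary Delays: The Price of Delay Is $1/\sqrt\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long it takes to learn an $\varepsilon$-equilibrium of a smooth convex–concave game on probability simplices when gradients arrive with arbitrary, unknown delays. The best known bound is $\tilde O(q_{\max}/\varepsilon)$ rounds, where $q_{\max}$ is the largest number of rounds that await feedback at once. We show that cooperating players need only $\tilde O(q_{\max}/\sqrt\varepsilon+\varepsilon^{-4})$ rounds, and that the first term is optimal. They can also achieve $\tilde O(q_{\max}^{3/4}/\varepsilon+q_{\max}/\varepsilon^{3/4})$, which improves the known bound at moderate delays. Behind these bounds is a theorem on parallel optimization: with polynomially many queries, $\tilde\Theta(\varepsilon^{-1/2})$ adaptive batches are necessary and sufficient to solve Lipschitz monotone variational inequalities on the simplex. All bounds are polylogarithmic in the dimension. They extend to multiplayer monotone games and to player-dependent delays.

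## 1 Introduction

This paper is about the time needed to find an equilibrium when feedback is late. Let $f$ be a smooth convex–concave function on a product of two probability simplices. At round $t$ a profile $(x_t,y_t)$ is played, and the gradient of $f$ there is delivered $d_t$ rounds later. The delays are chosen adversarially and are not announced. The goal is a profile with duality gap at most $\varepsilon$.

With immediate feedback, mirror prox [Nem04] and optimistic mirror descent [RS13] need $\tilde O(1/\varepsilon)$ rounds. For bilinear $f$, Karmarkar, O'Carroll and Sidford [KOS25, KOS26] reduced this to $\tilde O(\varepsilon^{-2/3})$ with a centralized algorithm, and that exponent is tight [KS25, WF26]. Their method learns a fixed payoff matrix, so it does not cover nonlinear games.

Fast rates under a fixed delay were obtained in [FAA25]. Esposito, Jacobsen, Qiu, Ryabchenko and Zhang [EJQ+26] then handled arbitrary delays. They prove $O(q_{\max})$ regret in self-play, where $q_{\max}$ is the largest number of rounds simultaneously awaiting feedback. This gives an $\varepsilon$-equilibrium after $\tilde O(q_{\max}/\varepsilon)$ rounds. Their regret bound is optimal. The resulting time, however, is what one gets by making one query and waiting for its answer. A regret lower bound does not prevent the players from using the waiting rounds to explore. This leads to our question:

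> *Must the delay multiply the $1/\varepsilon$ rounds needed to learn an equilibrium of a smooth game? If not, what is its true price?*

### 1.1 Our results

The price is $1/\sqrt\varepsilon$ per unit of delay. Precise statements appear in Section 3.

> **Theorem (informal).** In every smooth convex–concave game on simplices, under arbitrary unknown delays, cooperating players can find an $\varepsilon$-equilibrium in
> $$\tilde O\Big(\min\Big\{\frac{q_{\max}}{\sqrt\varepsilon}+\frac1{\varepsilon^4},\ \ \frac{q_{\max}^{3/4}}{\varepsilon}+\frac{q_{\max}}{\varepsilon^{3/4}}\Big\}\Big)$$
> rounds. Every algorithm needs $\Omega(q_{\max}/\sqrt\varepsilon)$ rounds.

When $T^{7/8}\le q_{\max}\le T$, the optimal gap after $T$ rounds is therefore $\tilde\Theta((q_{\max}/T)^2)$, the square of the rate in [EJQ+26]. For smaller delays, the second bound gains a factor $\min\{q_{\max},1/\varepsilon\}^{1/4}$, up to logarithms. Our players pool their feedback, as in self-play training with a single controller. The guarantee concerns the profile they announce, and we make no claim about their regret.

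Both bounds come from a statement that does not involve delays. With $K$ adaptive batches of polynomially many queries, any Lipschitz monotone variational inequality on the simplex can be solved to accuracy $\tilde O(1/K^2)$. Measured in batches, games thus admit the accelerated rate of smooth convex minimization. We know of no earlier dimension-free parallel speedup over mirror prox for this class.

The method, *Poisson Path Following*, has three ingredients.

1. **Smoothing that preserves monotonicity.** We replace a strategy by a random sparse version with about $N\approx1/\varepsilon$ atoms. The averaged operator becomes exactly monotone once entropy of weight $1/N$ is added. Its regularization path then has polylogarithmic Hellinger length. One batch describes the operator on a ball of radius about $N^{-1/2}$, so about $\sqrt N$ batches should cover the path.
2. **Look-ahead for unsampled actions.** Along the path, actions of negligible probability can become important within one step, and the batch contains no sample of them. We predict their effect on the other actions from the effect of the other actions on them. This prediction is exact for bilinear games. For a general monotone operator it satisfies a one-sided inequality, which suffices.
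3. **A sparse path.** A random perturbation of the entropy concentrates the path on polynomially many actions, which makes the look-ahead affordable.

Section 2 fixes notation and Section 3 states the results. Section 4 proves the lower bound. Sections 5 and 6 present and analyze the algorithm, and Sections 7 and 8 give extensions. Appendix A credits the techniques we borrow.

## 2 Setting and notation

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$. For $a,b\in\mathbb R^n_+$, write $|a|=\sum_ia_i$, $a(S)=\sum_{i\in S}a_i$, and $H(a,b)=\|\sqrt a-\sqrt b\|_2$. The Hellinger distance $H$ is a metric, $H^2$ is convex, and $\|a-b\|_1^2\le2(|a|+|b|)H(a,b)^2$. On $\Delta_n$ we have $\mathrm{KL}(a\mid b)\ge\max\{H(a,b)^2,\frac12\|a-b\|_1^2\}$. The notation $\tilde O$ hides polylogarithmic factors in the dimension and in $1/\varepsilon$.

**Zero-sum games.** The function $f:\Delta_{n_x}\times\Delta_{n_y}\to\mathbb R$ is convex in $x$ and concave in $y$. Its loss gradients are $g^x=\nabla_xf$ and $g^y=-\nabla_yf$. One randomized algorithm chooses $(x_t,y_t)$ and receives both gradients at the end of round $t+d_t$. When it stops, it announces a profile $(\bar x,\bar y)$, whose quality is
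$$\mathrm{DualGap}(\bar x,\bar y)=\max_yf(\bar x,y)-\min_xf(x,\bar y).$$

**Delay-induced notation.** As in [EJQ+26], $\sigma_{\max}=\max_t|\{s<t:s+d_s\ge t\}|$ and $q_{\max}=\sigma_{\max}+1$.

**Batched protocol.** An operator $F_0:\Delta_n\to\mathbb R^n$ is *monotone* if $\langle F_0(x)-F_0(x'),x-x'\rangle\ge0$ for all $x,x'$. A point $x$ is an *$\varepsilon$-solution* if $\langle F_0(u),x-u\rangle\le\varepsilon$ for all $u\in\Delta_n$. A batched algorithm submits a list of points, receives $F_0$ at all of them, and then chooses its next list.

## 3 Main results

We begin with the batched guarantee, which is proved in Section 6.

**Theorem 1.** *Let $F_0:\Delta_n\to\mathbb R^n$ be monotone, with $\|F_0(x)\|_\infty\le1$ and $\|F_0(x)-F_0(x')\|_\infty\le\|x-x'\|_1$. Let $\varepsilon\in(0,1/2]$. There are randomized algorithms that return an $\varepsilon$-solution with probability at least $1-\varepsilon/100$ and use:*

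*(i) $\tilde O(\varepsilon^{-1/2})$ batches and, with probability at least $0.95$, $\tilde O(\varepsilon^{-4})$ queries in total;*

*(ii) for any chosen $\eta\in[1,\varepsilon^{-1/2}]$, $\tilde O(1/(\varepsilon\sqrt\eta))$ batches of $\tilde O(\eta^2)$ queries each.*

For games we use the regularity assumption of [EJQ+26] with $\ell_1$ norms and unit constants. General Lipschitz and smoothness constants $G,L$ are handled by replacing $\varepsilon$ with $\varepsilon/\max\{G,L\}$.

**Assumption 1.** For $p\in\{x,y\}$, $\|g^p(x,y)\|_\infty\le1$ and $\|g^p(x,y)-g^p(x',y')\|_\infty\le\|x-x'\|_1+\|y-y'\|_1$.

**Fast convergence under arbitrary delays.** A delayed environment can simulate batches, which gives the following result.

**Theorem 2.** *Let Assumption 1 hold. There is an algorithm that is given $\varepsilon$ and no information on the delays and that, with probability at least $0.9$, announces a profile of duality gap at most $\varepsilon$ within*
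$$\tilde O\Big(\min\Big\{\frac{q_{\max}}{\sqrt\varepsilon}+\frac1{\varepsilon^4},\ \ \frac{q_{\max}^{3/4}}{\varepsilon}+\frac{q_{\max}}{\varepsilon^{3/4}}\Big\}\Big)\ \text{ rounds.}$$

*Proof. Reduction to one simplex.* Let $n=n_xn_y$. For $\pi\in\Delta_n$ with marginals $(x,y)$, set $F_0(\pi)_{ij}=\frac14(g^x_i(x,y)+g^y_j(x,y))$. This operator meets the hypotheses of Theorem 1, and playing $(x,y)$ evaluates it.

Let $(\bar x,\bar y)$ be the marginals of an $\varepsilon'$-solution. Fix $x$ and put $x_s=\bar x+s(x-\bar x)$. Testing the solution against $u=x_s\otimes\bar y$ gives $-\frac{d}{ds}f(x_s,\bar y)\le\min\{2,4\varepsilon'/s\}$. Integrating, and doing the same for $y$, yields $\mathrm{DualGap}\le8\varepsilon'(1+\log(1/\varepsilon'))$. So some $\varepsilon'=\tilde\Theta(\varepsilon)$ suffices.

*Simulating a batch of $b$ queries.* In each round, play an unanswered query that has been played least often. If a query is played for the $k$-th time while $r$ queries are unanswered, then $r(k-1)\le\sigma_{\max}$. The query that is answered $r$-th from last is therefore played at most $1+\sigma_{\max}/r$ times. The batch takes at most $b+\sigma_{\max}(1+\log b)$ rounds, and its answers do not depend on the delays.

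*Choice of parameters.* Part (i) now gives the first bound. Part (ii) takes $\tilde O((\eta^2+q_{\max})/(\varepsilon\sqrt\eta))$ rounds, which is the second bound when $\eta$ is within a factor two of $\min\{\sqrt{q_{\max}},\varepsilon^{-1/2}\}$. Run (i), together with (ii) for every power of two $\eta\le\varepsilon^{-1/2}$, in round-robin order, and announce the first output. There are $O(\log(1/\varepsilon))$ copies, and a union bound finishes the proof. ∎

**Optimality.** The number of batches in Theorem 1(i) cannot be improved, even for bilinear games.

**Theorem 3.** *Let $K\ge2$. For every randomized algorithm that makes at most $Q$ gradient queries in $K$ batches, there is a bilinear game satisfying Assumption 1, with $\mathrm{poly}(K,Q)$ actions, on which its duality gap is at least $1/(8K^2)$ with probability at least $1/2$.*

Under a constant delay $d$ we have $q_{\max}=d+1$, and each block of $d+1$ consecutive rounds is a batch. The worst-case gap after $T\ge q_{\max}$ rounds is thus $\Omega((q_{\max}/T)^2)$, on games with $\mathrm{poly}(T)$ actions.

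## 4 The limit of batching

We hide a chain of actions in Gaussian noise, so that each batch uncovers at most one link.

*Proof of Theorem 3.* Split both the rows and the columns of an $m\times m$ matrix into $K$ blocks of size $m_0=(CKQ)^8$, where $C$ is a large constant. Let $j_1$ be the first column. Draw a row $i_k$ (for $k\ge1$) and a column $j_k$ (for $k\ge2$) uniformly and independently from block $k$. Define
$$A=\tfrac1K\mathbf 1e_{j_1}^\top+\sum_{l=1}^{2K-1}E_l+\theta\,\Gamma,\qquad E_{2k-1}=-e_{i_k}e_{j_k}^\top,\qquad E_{2k}=e_{i_k}e_{j_{k+1}}^\top .$$
Here $\Gamma$ has independent standard Gaussian entries and $\theta=1/(32K^2\sqrt{\log m})$. List $j_1,i_1,j_2,\dots,i_K$ as $v_0,\dots,v_{2K-1}$, so that $E_l$ joins $v_{l-1}$ and $v_l$. The game is $\frac12x^\top Ay$. On matrices violating Assumption 1, extend the algorithm arbitrarily within its budget.

*A good strategy must use $i_K$.* Without the noise, the entries of $A^\top x$ at $j_1,\dots,j_K$ are $\frac1K-x_{i_1},\ x_{i_1}-x_{i_2},\dots,\ x_{i_{K-1}}-x_{i_K}$, and the other entries vanish. The uniform distribution on $\{i_k\}$ shows that the value is at most $0$. If $x_{i_K}\le\frac1{2K}$, one of these entries is at least $\frac1{2K^2}$.

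With probability at least $0.9$, all entries of $\theta\Gamma$ are at most $\frac1{8K^2}$ in magnitude. In that case Assumption 1 holds, and $\bar x_{i_K}\le\frac1{2K}$ forces a gap of at least $\frac1{8K^2}$.

*The algorithm does not find $i_K$.* Let $X_r$ and $Y_r$ be the spans of the strategies queried in the first $r$ batches, and let $V_r=X_r\otimes\mathbb R^m+\mathbb R^m\otimes Y_r$. The new information in batch $r$ is $\Pi_rA$, where $\Pi_r$ projects onto $V_r\cap V_{r-1}^\perp$. Given the past and the planted indices, $\Pi_r\Gamma$ is a standard Gaussian on that subspace.

Consider an ideal experiment in which batch $r$ reveals $\Pi_r(A-\sum_{l>r}E_l)$ instead. There, $X_r$ and $Y_r$ are independent of $v_r,v_{r+1},\dots$ We have $\|\Pi_re_ie_j^\top\|_F^2\le\|\Pi_{X_r}e_i\|_2^2+\|\Pi_{Y_r}e_j\|_2^2$, so $\mathbb E\|\Pi_rE_l\|_F^2\le2Q/m_0$ for $l>r$.

By the chain rule, the divergence of the ideal joint law of indices and transcript from the real one is
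$$\sum_{r\le K}\frac{\mathbb E\|\Pi_r\sum_{l>r}E_l\|_F^2}{2\theta^2}\le\frac{4K^3Q}{m_0\theta^2}\le0.02 .$$
The two laws are thus within $0.1$ in total variation. The ideal output is independent of $i_K=v_{2K-1}$, so it has $\bar x_{i_K}>\frac1{2K}$ with probability at most $2K/m_0\le0.1$. With probability at least $0.7$, the real game is therefore admissible and the gap is large. Averaging gives a fixed game. ∎

## 5 Poisson path following

Fix a sufficiently large absolute constant $C_0$, and set
$$\Lambda=\lceil C_0\log(n/\varepsilon)\rceil,\qquad N=\lceil\Lambda^{15}/\varepsilon\rceil,\qquad\delta=\frac1{\Lambda\sqrt N}.$$
In particular $e^\Lambda\ge(100nN)^{12}$. Constants in $O(\cdot)$ are absolute and independent of $C_0$, so $\Lambda$ may be assumed to exceed any of them.

**Homogenization.** For nonzero $z\in\mathbb R_+^n$ let $\hat z=z/|z|$. Define $F(0)=0$ and
$$F(z)=\tfrac{|z|}8\big(F_0(\hat z)-\langle F_0(\hat z),\hat z\rangle\mathbf 1\big).$$
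One query to $F_0$ evaluates $F$. The bracket is bounded by $2$ and is $3$-Lipschitz in $\hat z$. Also $|z'|\,\|\hat z-\hat z'\|_1\le2\|z-z'\|_1$. Hence $F$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. Moreover $\langle F(z),z\rangle=0$ and
$$\langle F(z)-F(z'),z-z'\rangle=\tfrac{|z||z'|}8\langle F_0(\hat z)-F_0(\hat z'),\hat z-\hat z'\rangle\ge0 .$$
A point $x\in\Delta_n$ is an $\varepsilon$-solution exactly when $\langle F(u),x\rangle\le\varepsilon/8$ for all $u\in\Delta_n$.

**Smoothing.** For $x\in\mathbb R^n_+$, let $\mathbb E_x$ denote expectation when
$$X_i=\frac1N\sum_{k=1}^{P_i}E_{ik},\qquad P_i\sim\mathrm{Poisson}(Nx_i),\quad E_{ik}\sim\mathrm{Exp}(1),$$
with all variables independent. Let $E$ be one more independent $\mathrm{Exp}(1)$ variable, and put $X^i=X+Ee_i/N$. We use two averaged operators:
$$\Phi^\circ(x)=\mathbb E_xF(X),\qquad\Phi_i(x)=\mathbb E_xF_i(X^i).$$
For a positive reference $c\in\Delta_n$ and $\lambda\ge\Lambda^{12}/N$, the *path point* $x_\lambda\in\Delta_n$ is the solution of
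$$x_{\lambda,i}\propto c_i\exp(-\Phi_i(x_\lambda)/\lambda).\tag{1}$$

Samples drawn at a positive $z$ can be reused at another point $a$. Indeed, $\mathbb E_a\varphi(X)=\mathbb E_z[W_z(a)\varphi(X)]$ for the likelihood ratio
$$W_z(a)=e^{-N\sum_i(a_i-z_i)}\prod_i(a_i/z_i)^{P_i}.$$

### 5.1 Looking ahead to unsampled actions

Each batch works in a ball $\mathcal B(z)=\{x\in\Delta_n:H(x,z)\le2\delta\}$. Points of this ball can have enormous ratios $x_i/z_i$, which makes $W_z(x)$ useless. We therefore split $x=a+h$, where
$$a_i=\min\{x_i,(1+1/\Lambda)z_i\}.$$
Where $h_i>0$ we have $h_i\le8\Lambda(\sqrt{x_i}-\sqrt{z_i})^2$. Thus, for $x\in\mathcal B(z)$,
$$H(a,z)\le2\delta,\qquad|h|\le32\Lambda\delta^2\le1/N.\tag{2}$$

Ignoring $h$ would cause an error of order $1/N$, while following the path requires accuracy $\lambda\delta$. For small $\lambda$ we use instead the *look-ahead operator*
$$M(x)=\Phi(a)-\nabla\Phi^\circ(a)^\top h .$$
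It involves only the response of the operator to actions that we can sample.

We estimate $M$ on a set $S$ of coordinates. A *sample* $\omega$ consists of the following independent objects:

- two draws $X,X'$ at $z$, where $X$ is stored with its counts $P_i$;
- a variable $E\sim\mathrm{Exp}(1)$;
- a scalar $\beta$, equal to $\sqrt N$ with probability $1/\sqrt N$ and to $0$ otherwise.

Its queries are $F(X)$, $F(X')$ and, if $\beta\ne0$, $F(X^i)$ for all $i\in S$. With $D^i=F(X^i)-F(X)$, the estimator is
$$g_i(x;\omega)=F_i(X')+W_z(a)\Big[F_i(X)-F_i(X')+\beta\,\mathbb I\{i\in S\}\big(D^i_i-N\langle D^i,h\rangle\big)\Big].\tag{3}$$
The queries do not depend on $x$. Below, $\ell_g(x)=\langle g,x\rangle+\lambda\,\mathrm{KL}(x\mid c)$.

> **Algorithm 1: Step$(z,c,\lambda)$**
> 1. Let $S$ be a smallest set with $z(S^c)\le\lambda^2N/\Lambda^4$, and let $b=\lceil\Lambda^8/\lambda^2\rceil$.
> 2. Draw samples $\omega_0,\dots,\omega_b$ and submit all their queries as one batch.
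> 3. Set $x_0=z$. For $t=0,\dots,b$, let $g_t=g(x_t;\omega_t)$ and $x_{t+1}=\arg\min_{\mathcal B(z)}\sum_{s=0}^t\ell_{g_s}$.
> 4. Return $\bar x=\frac1b\sum_{t=1}^bx_t$ and $z^+=\arg\min_{\mathcal B(z)}\sum_{t=1}^b\ell_{g_t}$.

> **Algorithm 2: Path$(c,B,\rho,\lambda_{\min})$**
> 1. Set $z=c$, $\lambda=8/\delta$ and $\alpha=\delta/(4\rho(B+2))$.
> 2. Compute $(\bar x,z^+)=\mathrm{Step}(z,c,\lambda)$.
> 3. If $\lambda=\lambda_{\min}$ or $H(z,c)\ge\rho$, return $(\bar x,z^+,\lambda)$.
> 4. Set $z\leftarrow z^+$ and $\lambda\leftarrow\max\{\lambda e^{-\alpha},\lambda_{\min}\}$, and go to line 2.

Each minimization is an explicit convex program. Its solution is positive, because $\mathcal B(z)$ contains the positive point $z$ and entropy has infinite slope at zero.

## 6 Analysis of Poisson path following

We first study the smoothed operator and its path (Section 6.1), then the look-ahead (Section 6.2). Section 6.3 combines them into a master bound for Path, and Section 6.4 deduces Theorem 1.

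Write $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. For martingale differences $Y_l$ and $p\ge2$, we use the inequality [Rio09]
$$\Big\|\sum_lY_l\Big\|_{L^p}^2\le(p-1)\sum_l\|Y_l\|_{L^p}^2.\tag{4}$$
We also use $\Pr[|Y|>e\|Y\|_{L^\Lambda}]\le e^{-\Lambda}$. A complete run will involve at most $3nN^5$ bad events, each of probability at most $e^{-\Lambda}$. "With high probability" means that none of them occurs, which has probability at least $1-\varepsilon/100$.

### 6.1 The smoothed operator and its path

**Lemma 1.** *The operators $\Phi$ and $\Phi^\circ$ are smooth and satisfy the following.*

*(a) Their Jacobians have entries in $[-1,1]$. Also $\|\Phi-\Phi^\circ\|_\infty\le1/N$, and $\|\Phi\|_\infty\le2$ on $\Delta_n$.*

*(b) For $x>0$ and all $v$, $\ v^\top\nabla\Phi(x)v\ge-\frac1N\sum_iv_i^2/x_i$.*

*(c) If $|x|,|x'|\le2$, then $\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge-\frac{5\Lambda}NH(x,x')^2$.*

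*(d) For $x,u\in\Delta_n$, $\ \langle F(u),x\rangle\le\langle\Phi^\circ(x),x-u\rangle+2/N$.*

*Proof.* Differentiating the Poisson weights gives, for Lipschitz $\varphi$,
$$\partial_j\mathbb E_x\varphi(X)=N\,\mathbb E_x[\varphi(X^j)-\varphi(X)].\tag{5}$$
Smoothness and (a) follow, because $F$ is $1$-Lipschitz and $F(0)=0$.

For (b), we may assume that $F$ is smooth. Indeed, averaging $F$ over small positive shifts with a smooth density preserves monotonicity and the Lipschitz constant. The averages converge uniformly, so their $\nabla\Phi$ converge by (5).

An exponential variable satisfies $\mathbb E\psi(E)-\psi(0)=\mathbb E\psi'(E)$. With an independent copy $E'$ of $E$, formula (5) therefore becomes
$$\partial_j\Phi_i(x)=\mathbb E_x\,\partial_jF_i(X^i+E'e_j/N).$$
Let $w_i=P_i/(Nx_i)$. The Poisson identity $\mathbb E[P_i\psi(P_i)]=Nx_i\,\mathbb E\psi(P_i+1)$ gives
$$\mathbb E_x[w_iw_j\varphi(X)]=\mathbb E_x\varphi(X^i+E'e_j/N)+\frac{\mathbb I\{i=j\}}{Nx_i}\,\mathbb E_x\varphi(X^i).$$
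Taking $\varphi=\partial_jF_i$ and $\tilde v_i=w_iv_i$, we obtain
$$v^\top\nabla\Phi(x)v=\mathbb E_x[\tilde v^\top\nabla F(X)\tilde v]-\sum_i\frac{v_i^2}{Nx_i}\,\mathbb E_x\partial_iF_i(X^i).$$
The first term is nonnegative by monotonicity, and $\partial_iF_i\le1$.

For (c), assume $x,x'>0$ by continuity. Let $v=x-x'$ and integrate $v^\top\nabla\Phi(x'+tv)v$ over $t\in[0,1]$. By (a), the integrand is at least $-\|v\|_1^2\ge-8H^2$. By (b) and $\sum_iv_i^2/(x_i+x_i')\le2H^2$, it is also at least $-2H^2/(N\min\{t,1-t\})$. Use the first bound within $e^{-\Lambda}$ of the endpoints and the second elsewhere.

For (d), monotonicity and $\langle F(z),z\rangle=0$ give $\langle F(u),X\rangle\le-\langle F(X),u\rangle$. Thus $\langle F(u),x\rangle\le-\langle\Phi^\circ(x),u\rangle$. The Poisson identity and $\mathbb EE^2=2$ give
$$0=\mathbb E_x\langle F(X),X\rangle=\sum_ix_i\,\mathbb E_x[E\,F_i(X^i)]\le\langle\Phi^\circ(x),x\rangle+2/N .$$
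Add the two inequalities. ∎

Equation (1) has a solution by Brouwer's theorem. By Lemma 1(b), the Jacobian of $\Phi(x)+\lambda\log x$ is positive definite. Hence $x_\lambda$ is unique and depends smoothly on $\lambda$. The next lemma shows that it moves slowly.

**Lemma 2.** *If $\min_ic_i\ge e^{-B}$, then $\big\|\frac{d\sqrt{x_\lambda}}{d\log\lambda}\big\|_2\le(B+2)H(x_\lambda,c)$.*

*Proof.* Let $x=x_\lambda$, $\dot x=dx/d\log\lambda$, and $s^2=\sum_i\dot x_i^2/x_i$. The norm in question is $s/2$. The vector $\Phi(x)+\lambda\log(x/c)$ is a multiple of $\mathbf 1$. Differentiate it and pair the result with $\dot x$. Lemma 1(b) gives
$$(\lambda-1/N)s^2\le-\lambda\langle\log(x/c),\dot x\rangle\le\lambda s\,\|\sqrt x\log(x/c)\|_2 .$$
So $s/2\le\|\sqrt x\log(x/c)\|_2$. Finally, $r=\sqrt{x_i/c_i}\le e^{B/2}$ satisfies $2r|\log r|\le(B+2)|r-1|$. ∎

A random reference makes the path sparse.

**Lemma 3.** *Let $c_i\propto e^{\Lambda\tau_i}$ with independent $\tau_i\sim\mathrm{Exp}(1)$, and let $I_\lambda=\{i:x_{\lambda,i}\ge e^{-\Lambda}\}$. Then $\mathbb E|I_\lambda|\le e^2/\theta$, where $\theta=\min\{\lambda^2,1/2\}$.*

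*Proof.* Fix $i$, and let $x$ and $x'$ be the path points for $\tau$ and $\tau+2e_i$. Up to a multiple of $\mathbf 1$,
$$\log x'-\log x=2\Lambda e_i-(\Phi(x')-\Phi(x))/\lambda .$$
Let $J=\langle\log x'-\log x,x'-x\rangle$, which dominates both $H(x,x')^2$ and $\|x'-x\|_1^2$. Pairing the display with $x'-x$ and using Lemma 1(c) gives $J\le2\Lambda x_i'+J/2$. Hence $\|\Phi(x')-\Phi(x)\|_\infty\le2\sqrt{\Lambda x_i'}$.

Suppose that $x_i\ge e^{-\Lambda}$ and $x'_i<\theta$. Then
$$1>\frac{x_i'}{1-x_i'}\ge\frac{x_i}{1-x_i}\,e^{2\Lambda-4\sqrt\Lambda}\ge1,$$
a contradiction. So $x_i\ge e^{-\Lambda}$ implies $x_i'\ge\theta$. The density of $\tau+2e_i$ is at most $e^2$ times that of $\tau$, so $\Pr[x_i\ge e^{-\Lambda}]\le e^2\Pr[x_i\ge\theta]$. Sum over $i$, and note that at most $1/\theta$ coordinates reach $\theta$. ∎

### 6.2 The look-ahead inequality

The operator $M$ need not approximate $\Phi$ to better than $1/N$. It nevertheless satisfies the inequality we need, with an error of order $1/N^2$.

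**Lemma 4.** *For positive $x,x^*\in\mathcal B(z)$, $\ \langle M(x)-\Phi(x^*),x-x^*\rangle\ge-\Lambda^9/N^2$.*

*Proof.* Split $x=a+h$, and define
$$v=x^*-a,\qquad u_t=a+tv,\qquad D=\langle\Phi(x^*)-\Phi(a),v\rangle,\qquad\varphi(t)=\langle\Phi^\circ(u_t),h\rangle .$$
Since $x-x^*=h-v$, Lemma 1(a) and (2) give
$$\begin{aligned}\langle M(x)-\Phi(x^*),x-x^*\rangle&=D-\langle\Phi(x^*)-\Phi(a),h\rangle+\varphi'(0)-h^\top\nabla\Phi^\circ(a)h\\&\ge D+\varphi'(0)-\big(\varphi(1)-\varphi(0)\big)-3/N^2 .\end{aligned}\tag{6}$$
We show that $\varphi$ is nearly concave, with a defect that $D$ pays for.

*Subsegments.* Any two points of the segment $[a,x^*]$ are within Hellinger distance $H(a,x^*)\le4\delta$. By convexity, $H(u_0,u_r)^2\le16r\delta^2$. Lemma 1(c), divided by $r$, then gives $\langle\Phi(u_r)-\Phi(u_0),v\rangle\ge-N^{-2}$. The same argument applies at the other end. So for $0\le r\le s\le1$,
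$$\langle\Phi(u_s)-\Phi(u_r),v\rangle\le\bar D:=D+2N^{-2},\qquad\text{and}\qquad\bar D>0 .$$

*Near concavity.* Let $\theta\in[0,1]$, $t=(1-\theta)r+\theta s$, and $\bar\Phi=(1-\theta)\Phi(u_r)+\theta\Phi(u_s)$. Put $m=10\Lambda^4$ and $y=u_t+mh$. Then $|y|\le2$, and both $H(y,u_r)^2$ and $H(y,u_s)^2$ are at most $32\delta^2+2m|h|\le3m/N$.

Apply Lemma 1(c) to the pairs $(y,u_r)$ and $(y,u_s)$, and average with weights $1-\theta$ and $\theta$:
$$m\langle\Phi(y)-\bar\Phi,h\rangle+\theta(1-\theta)\langle\Phi(u_s)-\Phi(u_r),u_s-u_r\rangle\ge-15\Lambda m/N^2 .$$
The second term is at most $\bar D$. After division by $m$, replacing $y$ by $u_t$ costs at most $m/N^2$. Replacing $\Phi$ by $\Phi^\circ$ costs at most $2/N^2$. Therefore
$$\varphi(t)\ge(1-\theta)\varphi(r)+\theta\varphi(s)-\gamma,\qquad\gamma:=\bar D/m+2m/N^2 .$$

*Analyticity.* Let $z'=\max\{a,x^*\}$ coordinatewise. The formula $\varphi(t)=\mathbb E_{z'}[W_{z'}(u_t)\langle F(X),h\rangle]$ extends $\varphi$ to an entire function. For complex $|t|\le4$,
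$$\mathbb E_{z'}|W_{z'}(u_t)|^2=\exp\Big(N\sum_i\frac{|u_{t,i}-z_i'|^2}{z_i'}\Big)\le\exp\big(100N\,H(a,x^*)^2\big)\le2 .$$
Also $|\langle F(X),h\rangle|\le|X|/N$ and $\mathbb E_{z'}|X|^2\le5$. By Cauchy–Schwarz, $|\varphi(t)|\le1$ on this disc.

Lemma 7 in Appendix B now gives $\varphi'(0)-(\varphi(1)-\varphi(0))\ge-m\gamma=-\bar D-2m^2/N^2$. Substituting into (6) leaves $-(5+200\Lambda^8)/N^2\ge-\Lambda^9/N^2$. ∎

**Lemma 5.** *Fix a positive $x\in\mathcal B(z)$, and let $g=g(x;\omega)$.*

*(a) $\mathbb Eg_i=M_i(x)$ for $i\in S$. Moreover $\|\mathbb Eg-M(x)\|_\infty\le2/N$ and $\|\mathbb Eg-\Phi^\circ(x)\|_\infty\le3/N$.*

*(b) The $L^\Lambda$ norm of $\|g-\Phi^\circ(z)\|_\infty$ is at most $\Lambda^3\delta$.*

*Proof.* The draw $X'$ is independent of $W_z(a)$, and $\mathbb EW_z(a)=\mathbb E\beta=1$. By (5), $\mathbb Eg_i$ equals $M_i(x)$ on $S$ and $\Phi_i^\circ(a)$ off $S$. Lemma 1(a) and (2) then give (a).

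For (b), let $p=2\Lambda$ and $r_i=a_i/z_i\le1+1/\Lambda$. Then
$$\log\mathbb EW_z(a)^p=N\sum_iz_i\big(r_i^p-1-p(r_i-1)\big)\le O(p^2N)\sum_iz_i(r_i-1)^2=O(p^2N\delta^2)=O(1).$$
So $\|W_z(a)\|_{L^p}\le2$.

The vector $X$ is a sum of $N$ independent pieces. The mass of each piece is $1/N$ times a sum of $\mathrm{Poisson}(1)$ many exponentials, and so has $L^p$ norm $O(p/N)$. Since $F_i$ is Lipschitz, (4) applied to the Doob martingale gives $\|F_i(X)-\Phi^\circ_i(z)\|_{L^p}=O(\Lambda^{3/2}/\sqrt N)$. Maximizing over $i$ costs a factor $n^{1/p}\le2$.

The term containing $\beta$ in (3) is at most $2E/\sqrt N$ in magnitude. Hölder's inequality now bounds the required norm by $O(\Lambda^{3/2}/\sqrt N)\le\Lambda^3\delta$. ∎

### 6.3 The master bound

One batch reduces the distance to the path point and also produces a certificate.

**Lemma 6.** *Let $\lambda\ge\Lambda^{12}/N$. Each call to Step has an associated random vector $\zeta$ with $\mathbb E\zeta=0$ and $\|\zeta_i\|_{L^\Lambda}\le\delta$, conditionally on the past. If $H(z,x_\lambda)\le\delta$, then with high probability $H(z^+,x_\lambda)\le\delta/4$ and, for all $u\in\Delta_n$,*
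$$\frac{\langle F(u),\bar x\rangle-8/N}{\lambda}\le\mathrm{KL}(u\mid c)-\mathrm{KL}(u\mid z^+)-\frac1b\sum_{t=1}^b\mathrm{KL}(x_t\mid c)+\delta^2+\langle\zeta,u\rangle.\tag{7}$$

*Proof.* Write $x^*=x_\lambda$ and $\bar g=\frac1b\sum_{t=1}^bg_t$. Let $\xi_t=g_t-\mathbb E[g_t\mid\omega_0,\dots,\omega_{t-1}]$. Lemma 5 applies conditionally, since $x_t$ is independent of $\omega_t$. Define
$$\zeta_i=-\frac1{\lambda b}\sum_{t=1}^b\langle\xi_t,x_t-e_i\rangle.$$
By (4), $\|\zeta_i\|_{L^\Lambda}\le4\Lambda^{7/2}\delta/(\lambda\sqrt b)\le\delta$. With high probability, every $g_t$ is within $e\Lambda^3\delta$ of $\Phi^\circ(z)$ in $\ell_\infty$.

*Regret inside the batch.* If $x$ minimizes $\ell_{g'}$ over $\mathcal B(z)$, then $\ell_{g'}(y)-\ell_{g'}(x)\ge\lambda\mathrm{KL}(y\mid x)$ for all $y\in\mathcal B(z)$. By Pinsker's inequality,
$$\ell_g(x)-\ell_g(y)\le\|g-g'\|_\infty^2/(2\lambda)\qquad\text{for every }g.\tag{8}$$
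With $L_t=\sum_{s=0}^t\ell_{g_s}$, telescoping and $L_b(x_{b+1})\le L_b(z^+)$ give
$$\sum_{t=1}^b\big(\ell_{g_t}(x_t)-\ell_{g_t}(z^+)\big)\le\sum_{t=1}^b\big(L_t(x_t)-L_t(x_{t+1})\big)+\ell_{g_0}(z^+)-\ell_{g_0}(x_1).$$
Consecutive running averages of the $g_s$ differ by $O(\Lambda^3\delta/t)$. By (8), the $t$-th summand on the right is $O(\Lambda^6\delta^2/(\lambda t))$, and the final difference is $O(\Lambda^6\delta^2/\lambda)$. Since $\log b\le\Lambda$,
$$\frac1b\sum_{t=1}^b\ell_{g_t}(x_t)-\ell_{\bar g}(z^+)\le O(\lambda\delta^2/\Lambda).\tag{9}$$

*Distance to the path.* By (1), $x^*$ minimizes $\ell_{\Phi(x^*)}$ over $\Delta_n$. Hence $\ell_{g_t}(x^*)-\ell_{g_t}(x_t)\le\langle g_t-\Phi(x^*),x^*-x_t\rangle$. Split $g_t$ into $M(x_t)$, a bias, and $\xi_t$.

- By Lemma 4, $M(x_t)-\Phi(x^*)$ contributes at most $\Lambda^9/N^2\le\lambda\delta^2/\Lambda$.
- The bias is supported on $S^c$ and has size at most $2/N$. By Cauchy–Schwarz, $\sum_{i\notin S}|x_i^*-x_{t,i}|\le3\delta\big(2\sqrt{z(S^c)}+3\delta\big)$. The choice of $S$ gives $\sqrt{z(S^c)}\le\lambda N\delta/\Lambda$. The bias therefore contributes $O(\lambda\delta^2/\Lambda)$.
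- We have $\|x^*-x_t\|_1\le6\delta$. By (4), the average contribution of the $\xi_t$ is $O(\Lambda^{7/2}\delta^2/\sqrt b)=O(\lambda\delta^2/\sqrt\Lambda)$ with high probability.

Averaging over $t$ and adding (9),
$$\lambda H(z^+,x^*)^2\le\lambda\mathrm{KL}(x^*\mid z^+)\le\ell_{\bar g}(x^*)-\ell_{\bar g}(z^+)\le O(\lambda\delta^2/\sqrt\Lambda)\le\lambda\delta^2/16 .$$

*The certificate.* Now $H(z^+,z)<2\delta$, so the ball constraint is inactive at $z^+$. Consequently $\ell_{\bar g}(u)=\ell_{\bar g}(z^+)+\lambda\mathrm{KL}(u\mid z^+)$ on all of $\Delta_n$. Substituting into (9),
$$\frac1{\lambda b}\sum_{t=1}^b\langle g_t,x_t-u\rangle\le\mathrm{KL}(u\mid c)-\mathrm{KL}(u\mid z^+)-\frac1b\sum_{t=1}^b\mathrm{KL}(x_t\mid c)+\delta^2 .$$
Lemmas 1(d) and 5(a) give $\langle F(u),x_t\rangle\le\langle g_t-\xi_t,x_t-u\rangle+8/N$, and (7) follows. ∎

**Theorem 4 (Master bound).** *Suppose that $\min_ic_i\ge e^{-B}$ with $1\le B\le2\Lambda^2$, that $10\delta\le\rho\le2$, and that $\Lambda^{12}/N\le\lambda_{\min}\le1$. Then Path uses $O(\Lambda B\rho/\delta)$ batches. With high probability, every call to Step has $H(z,x_\lambda)\le\delta$, and the output satisfies, for all $u\in\Delta_n$,*
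$$\frac{\langle F(u),\bar x\rangle-8/N}\lambda\le\mathrm{KL}(u\mid c)-\mathrm{KL}(u\mid z^+)-\frac{\rho^2}2\,\mathbb I\{\lambda>\lambda_{\min}\}+\delta^2+\langle\zeta,u\rangle .$$
*Given the past before Path is called, $\mathbb E\zeta=0$ and $\|\zeta_i\|_{L^\Lambda}\le\delta$.*

*Proof.* The number of calls is at most $2+\Lambda/\alpha$. At $\lambda=8/\delta$, all ratios $x_{\lambda,i}/c_i$ lie in $[e^{-\delta/2},e^{\delta/2}]$, so $H(c,x_\lambda)\le\delta$.

Consider a call that is not the last one and has $H(z,x_\lambda)\le\delta$. Then $H(x_\lambda,c)\le\rho+\delta\le2\rho$. Since $(B+2)\alpha\le1/40$, Lemma 2 and Grönwall's inequality keep the path within $3\rho$ of $c$ until the next value of $\lambda$. The path therefore moves by at most $3\rho(B+2)\alpha=3\delta/4$. Together with Lemma 6, this gives the invariant for the next call.

Apply (7) to the last call. If $\lambda>\lambda_{\min}$, then $H(z,c)\ge\rho$, so $\mathrm{KL}(x_t\mid c)\ge(\rho-2\delta)^2\ge\rho^2/2$. Whether a call is the last one is decided by $z$ and $\lambda$, before its samples are drawn. The properties of $\zeta$ therefore carry over. ∎

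### 6.4 Proof of Theorem 1

*Part (i).* Draw $c$ as in Lemma 3. With high probability all $\tau_i\le\Lambda$, and then $\min_ic_i\ge e^{-2\Lambda^2}$. Run Path$(c,2\Lambda^2,2,\Lambda^{12}/N)$ once and return $\bar x$. This takes $O(\Lambda^4\sqrt N)=\tilde O(\varepsilon^{-1/2})$ batches.

Since $H\le\sqrt2$ on the simplex, the run ends at $\lambda_{\min}$ and its grid of values of $\lambda$ is deterministic. With high probability $\|\zeta\|_\infty\le e\delta$, and Theorem 4 gives
$$\langle F(u),\bar x\rangle\le\frac8N+\frac{\Lambda^{12}}N(2\Lambda^2+1)\le\frac\varepsilon8 .$$

It remains to count queries. We have $x_\lambda(I_\lambda^c)\le ne^{-\Lambda}\le\delta^2$. If $H(z,x_\lambda)\le\delta$, it follows that $z(I_\lambda^c)\le4\delta^2\le\lambda^2N/\Lambda^4$, and hence $|S|\le|I_\lambda|$. By Lemma 3, the expected number of queries that a call makes on this event is at most
$$(b+1)\big(2+\mathbb E|I_\lambda|/\sqrt N\big)=\tilde O(N^{7/2}).$$
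The sum over all calls is $\tilde O(N^4)=\tilde O(\varepsilon^{-4})$, and Markov's inequality gives the claim.

*Part (ii).* Let $\rho=\sqrt{\eta/N}$ and $R=\lceil8\Lambda N/\eta\rceil$, and let $c_1$ be uniform. For $k=1,\dots,R$, set
$$(\bar x_k,z_k^+,\lambda_k)=\mathrm{Path}(c_k,\Lambda,\rho,1/\eta),\qquad c_{k+1}=(1-\delta^2)z_k^++\delta^2c_1 .$$
Return $\bar x=w^{-1}\sum_k\bar x_k/\lambda_k$, where $w=\sum_k1/\lambda_k$.

Every $c_k$ has entries at least $\delta^2/n\ge e^{-\Lambda}$, so Theorem 4 applies. Throughout the run, $\lambda\ge\sqrt\varepsilon\ge\Lambda^2/\sqrt N$. Hence $S=\emptyset$, and each batch has $O(\Lambda^8\eta^2)$ queries. The number of batches is $O(R\Lambda^2\rho/\delta)=O(\Lambda^4N/\sqrt\eta)$, as claimed.

We have $\mathrm{KL}(u\mid c_{k+1})\le\mathrm{KL}(u\mid z^+_k)+2\delta^2$ and $3R\delta^2\le1$. By (4), each coordinate of the sum of the $R$ noise vectors has $L^\Lambda$ norm at most $\delta\sqrt{\Lambda R}\le3$. It is thus at most $9$ with high probability.

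Let $R'$ count the indices with $\lambda_k>1/\eta$. Summing the master bounds gives
$$w\Big(\langle F(u),\bar x\rangle-\frac8N\Big)\le\log n+10-\frac{R'\eta}{2N}\le\Lambda-\frac{R'\eta}{2N}.$$
If $R'\ge R/2$, the right side is negative. Otherwise $w\ge\eta R/2\ge4\Lambda N$. In both cases $\langle F(u),\bar x\rangle\le9/N\le\varepsilon/8$. ∎

## 7 Multiplayer games

**Setting.** There are $m$ players with simplex action sets. Each loss is convex in the player's own strategy. Each gradient $g^p$ is bounded by $1$ in $\ell_\infty$ and is $1$-Lipschitz with respect to the sum of the players' $\ell_1$ distances. The game is *monotone* if $(g^1,\dots,g^m)$ is a monotone operator. Zero-sum polymatrix games are an example.

**Proposition 1.** *In a monotone game, the bound of Theorem 2, multiplied by a polynomial in $m$, suffices to find a profile from which no player can gain more than $\varepsilon$ by deviating.*

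*Proof.* For a distribution $\pi$ on pure profiles $(i_1,\dots,i_m)$, set $F_0(\pi)_{i_1\dots i_m}=m^{-2}\sum_pg^p_{i_p}$, with the gradients taken at the marginals of $\pi$. Theorem 1 applies, and $\log n$ is the sum of the logarithms of the action counts. The integration argument of Theorem 2 bounds each player's gain at an $\varepsilon'$-solution by $O(m^2\varepsilon'\log(1/\varepsilon'))$. The batch simulation is unchanged. ∎

## 8 Player-dependent delays

Suppose the two gradients of round $t$ have different delays $d_t^x$ and $d_t^y$, with maximum pending counts $\sigma^x_{\max}$ and $\sigma^y_{\max}$.

**Proposition 2.** *Theorem 2 holds with $q_{\max}$ replaced by $\sigma_{\max}^x+\sigma_{\max}^y+1$.*

*Proof.* Use the effective delays $\max\{d_t^x,d_t^y\}$ of [EJQ+26]. A round that is pending under these delays is pending for at least one player. ∎

## 9 Discussion

On simplices, the optimal regret under delays does not determine the optimal time to equilibrium. Each unit of delay costs $\tilde\Theta(\varepsilon^{-1/2})$ rounds, and nonlinear monotone games need no more adaptivity than bilinear ones.

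Our upper and lower bounds on rounds meet when $q_{\max}\ge\varepsilon^{-7/2}$. The exact tradeoff for smaller delays remains open. In particular, we do not know whether $\tilde O(q_{\max}/\sqrt\varepsilon+1/\varepsilon)$ rounds suffice. We also do not know whether the speedup survives when players cannot pool their feedback.

## References

- [AY99] E. Andersen, Y. Ye. On a homogeneous algorithm for the monotone complementarity problem. *Math. Program.*, 1999.
- [BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- [BSS99] R. Burachik, C. Sagastizábal, B. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer, 1999.
- [CJJ+23] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
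- [DBW12] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- [DG20] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
- [EJQ+26] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773.
- [FAA25] Y. Fujimoto, K. Abe, K. Ariu. Learning from delayed feedback in games via extra prediction. 2025.
- [KOS25] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
- [KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- [KS25] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
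- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- [Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- [Phi54] R. S. Phillips. An inversion formula for Laplace transforms and semi-groups of linear operators. *Ann. Math.*, 1954.
- [Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- [RS13] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- [WF26] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

## A Additional related work

**Parallel optimization.** Limits on batching in high dimension go back to [Nem94], and [DG20] treats smooth and non-Euclidean problems. Gaussian smoothing yields parallel speedups for nonsmooth convex minimization, with a polynomial dependence on the dimension [DBW12, BJL+19, CJJ+23]. Reweighting one batch to run a stochastic method inside a ball is the ReSQue idea of [CJJ+23], which our Step routine adapts.

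**Smoothing and perturbation.** Replacing a strategy by a few random atoms is Maurey's empirical method. In one dimension, Poisson sums of exponentials define the Phillips operator of approximation theory [Phi54]. The density shift in Lemma 3 is familiar from the analysis of perturbed leaders [KV05].

**Monotone operators and matrix games.** Our homogenization follows [AY99]. The averaging of monotonicity inequalities in Lemma 4 is related to the transportation formula of [BSS99]. The outer loop of Theorem 1(ii) is a proximal point method in which each stage either has a large step size or moves far, as in [KOS25]. Chain constructions and Gaussian conditioning were used for sequential matrix-game lower bounds in [KS25] and [WF26], respectively.

## B Auxiliary results

**Lemma 7.** *Let $\varphi$ be entire, real on the real line, and bounded by $1$ on $\{|t|\le4\}$. Let $\gamma\ge4^{-\Lambda}$. Suppose that*
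$$\varphi((1-\theta)r+\theta s)\ge(1-\theta)\varphi(r)+\theta\varphi(s)-\gamma\qquad\text{for all }r,s,\theta\in[0,1].$$
*Then $\varphi'(0)\ge\varphi(1)-\varphi(0)-10\Lambda^4\gamma$.*

*Proof.* Let $p$ be the Taylor polynomial of degree $\Lambda$ at $0$. Cauchy's estimates give $|p-\varphi|\le\gamma$ on $[0,1]$. The polynomial $P(t)=p(t)-(1-t)p(0)-tp(1)$ vanishes at both endpoints and satisfies the hypothesis with defect $3\gamma$. In particular $P\ge-3\gamma$ on $[0,1]$.

Let $V=\max_{[0,1]}P\ge0$. Interpolating between a maximizer and an endpoint gives $P(t)\ge tV-3\gamma$ for $t\le1/2$.

Markov's polynomial inequality states that $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$ for every polynomial $Q$ of degree $k$. Applying it twice gives $|P''|\le4\Lambda^4(V+3\gamma)$ on $[0,1]$. Hence
$$tV-3\gamma\le tP'(0)+2\Lambda^4t^2(V+3\gamma).$$
At $t=1/(2\Lambda^4)$ this yields $P'(0)\ge-9\Lambda^4\gamma$. Finally,
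$$\varphi'(0)=P'(0)+p(1)-p(0)\ge P'(0)+\varphi(1)-\varphi(0)-\gamma.\qquad∎$$
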